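# Weakly Compact Sets as Approximate Subdifferentials

Claude

*Autonomous unpublished manuscript*

Henrion proved that, for every nonempty weakly compact subset $K$ of a real Hilbert space $\mathscr H$, the set $\{0\}\times K$ is a Kuratowski–Painlevé limit of approximate subdifferentials of uniformly Lipschitzian functions on $\mathbb R\times\mathscr H$. We give a short proof directly from the definition. It also shows that no limit is needed: the Lipschitzian function $f(t,x)=\min_{k\in K}\{\langle k,x\rangle+(1-\cos t)\|k\|^2\}$ has exactly $\{0\}\times K$ as its approximate subdifferential at the origin.

## 1. INTRODUCTION

The approximate subdifferential $\partial_a$ of Mordukhovich [8] and Ioffe [7] need not be convex, so one may ask which sets it can be. Henrion [5] showed that every nonempty compact subset of $\mathbb R^n$ occurs, up to homeomorphism, for some Lipschitzian function. He also obtained an exact realization for a different object, the partial approximate subdifferential. More recently, Daniilidis, Deville, and Tapia-García [4] realized all compact connected subsets of $\mathbb R^n$ with nonempty interior, using a single differentiable, locally Lipschitzian function.

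This note concerns the main theorem of [6]. It states that for a nonempty weakly compact subset $K$ of a Hilbert space $\mathscr H$ there are functions $f_u\colon\mathbb R\times\mathscr H\to\mathbb R$, with a common Lipschitz modulus, such that $\lim_{u\downarrow0}\partial_af_u(0,0)=\{0\}\times K$. In the original proof, $K$ is lifted to an ellipsoid, and $f_u$ is a minimum of linear functions indexed by the closed convex hull of the lifted set. The subdifferential is then estimated using Ioffe's representation of $\partial_a$ by Dini $\varepsilon$-subdifferentials [7], a formula for directional derivatives of minimum functions, Asplund's theorem on dense differentiability of convex functions [1], and the Kuhn–Tucker conditions. Finally, the ellipsoid is flattened in a passage to the limit.

The proof below needs none of these four tools, no convex hull, and no approximating family. Its new point is to let the flattening be controlled by the extra variable $t\in\mathbb R$ instead of by an external parameter. One function then gives $\{0\}\times K$ exactly. One inclusion follows by completing a square, and the other by touching the function from above with smooth functions. We are not aware of an earlier statement of this exact result, or of another proof of Henrion's theorem.

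The remaining ingredients are known. Exposing every point of $K$ by a quadratic lifting and then taking a minimum is Henrion's idea [6]. For fixed $t$ with $\cos t\ne1$, our function is, up to signs and scaling, the function $y\mapsto\sup_{k\in K}\{\langle k,y\rangle-\frac12\|k\|^2\}$ from Asplund's work on Chebyshev sets [2]. Comparison with smooth functions touching from above and below is standard, for instance in the theory of viscosity solutions [3].

We use the definitions of [6]. Let $X$ be a real Hilbert space, identified with its dual, and let $\mathscr F$ be the family of its finite-dimensional subspaces. If $f\colon X\to\mathbb R\cup\{\infty\}$ is finite at $z$, its lower Dini derivative and Dini subdifferential there are

$$d^-f(z;h)=\liminf_{h'\to h,\ s\downarrow0}\frac{f(z+sh')-f(z)}{s},$$

$$\partial^-f(z)=\{w\in X\mid\langle w,h\rangle\le d^-f(z;h)\ \ \forall h\in X\}.$$

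For $S\subseteq X$, the function $f_S$ equals $f$ on $S$ and $\infty$ elsewhere.

Limits of sets $M(p)\subseteq X$ are taken with nets, using the norm topology for $p$ and the weak topology for the values. Thus $w\in\limsup_{p\to\bar p}M(p)$ if, for some net $p_\alpha\to\bar p$, there are $w_\alpha\in M(p_\alpha)$ with $w_\alpha\rightharpoonup w$. Replacing "some net" by "every net" defines $\liminf$. When the two sets agree, their common value is the Kuratowski–Painlevé limit.

**DEFINITION 1.1.** The approximate subdifferential of a continuous function $f\colon X\to\mathbb R$ at $\bar z$ is

$$\partial_af(\bar z)=\bigcap_{L\in\mathscr F}\ \limsup_{z\to\bar z}\ \partial^-f_{z+L}(z).$$

The definition for general functions also requires $f(z)\to f(\bar z)$, which is automatic here.

## 2. RESULTS

The case $K=\{-1,0,1\}$ shows the idea. The function $\min\{-x,0,x\}=-|x|$ loses the slope $0$. In $\min\{-x+t^2,\,0,\,x+t^2\}$, that slope survives on the cusp $|x|<t^2$, which reaches the origin. At the same time, the $t$-derivatives of all three pieces vanish at the origin.

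For the general case we need only the following comparison of difference quotients.

**LEMMA 2.1.** *Let $f,g\colon X\to\mathbb R$ satisfy $f\le g$ and $f(z)=g(z)$, with $g$ Fréchet differentiable at $z$. Let $L\in\mathscr F$.*

1. *If $w\in\partial^-f_{z+L}(z)$, then $\langle w,h\rangle=\langle\nabla g(z),h\rangle$ for all $h\in L$.*
2. *If some function $q$, Fréchet differentiable at $z$, satisfies $q\le f$ near $z$ and $q(z)=f(z)$, then $\nabla g(z)\in\partial^-f_{z+L}(z)$.*

*Proof.* For $h\in L$ the points $z+sh$ lie in $z+L$, so

$$\langle w,h\rangle\le d^-f_{z+L}(z;h)\le\liminf_{s\downarrow0}\frac{f(z+sh)-f(z)}{s}\le\langle\nabla g(z),h\rangle .$$

Applying this to $h$ and $-h$ proves assertion 1.

In assertion 2, the function $g-q$ has a local minimum at $z$, so $\nabla q(z)=\nabla g(z)$. Since $f_{z+L}\ge q$ near $z$, with equality at $z$, we get $d^-f_{z+L}(z;h)\ge d^-q(z;h)=\langle\nabla g(z),h\rangle$ for all $h\in X$. ∎

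**THEOREM 2.1.** *Let $K$ be a nonempty weakly compact subset of a real Hilbert space $\mathscr H$. Then*

$$f(t,x)=\min_{k\in K}\big\{\langle k,x\rangle+(1-\cos t)\|k\|^2\big\}$$

*is Lipschitzian on $X=\mathbb R\times\mathscr H$, and $\partial_af(0,0)=\{0\}\times K$.*

*Proof.* Put $\varphi(t)=1-\cos t$ and $g_k(t,x)=\langle k,x\rangle+\varphi(t)\|k\|^2$. Since $\varphi\ge0$, the function $k\mapsto g_k(t,x)$ is weakly lower semicontinuous, so its minimum over $K$ is attained. By weak compactness, $R=\sup_{k\in K}\|k\|$ is finite. From

$$\nabla g_k(t,x)=\big(\|k\|^2\sin t,\ k\big)\tag{1}$$

we see that every $g_k$, and hence $f$, is Lipschitzian with modulus $R\sqrt{1+R^2}$.

*The inclusion $\supseteq$.* Fix $k\in K$ and $L\in\mathscr F$. For $0<t<\pi$ put $q(t,x)=-\|x\|^2/(4\varphi(t))$. Completing the square gives

$$g_{k'}(t,x)=q(t,x)+\frac{\|x+2\varphi(t)k'\|^2}{4\varphi(t)}\qquad\forall k'\in K.\tag{2}$$

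Hence $q\le f\le g_k$ on $(0,\pi)\times\mathscr H$, with equality throughout at the points $z_t=(t,-2\varphi(t)k)$. Assertion 2 of Lemma 2.1 yields $\nabla g_k(z_t)\in\partial^-f_{z_t+L}(z_t)$. As $t\downarrow0$, we have $z_t\to(0,0)$ and, by (1), $\nabla g_k(z_t)\to(0,k)$. Since $L$ was arbitrary, $(0,k)\in\partial_af(0,0)$.

*The inclusion $\subseteq$.* Let $w\in\partial_af(0,0)$. Take any $h_1,\dots,h_n\in X$ and let $L$ be their span. By definition, there are nets $z_\alpha\to(0,0)$ and $w_\alpha\rightharpoonup w$ with $w_\alpha\in\partial^-f_{z_\alpha+L}(z_\alpha)$. Choose $k_\alpha\in K$ with $f(z_\alpha)=g_{k_\alpha}(z_\alpha)$. Assertion 1 of Lemma 2.1 gives

$$\langle\nabla g_{k_\alpha}(z_\alpha),h_i\rangle=\langle w_\alpha,h_i\rangle\to\langle w,h_i\rangle\qquad(i=1,\dots,n).$$

By (1) and the boundedness of $K$, we have $\|\nabla g_{k_\alpha}(z_\alpha)-(0,k_\alpha)\|\to0$. Therefore $\langle(0,k_\alpha),h_i\rangle\to\langle w,h_i\rangle$ for $i=1,\dots,n$. As $h_1,\dots,h_n$ were arbitrary, every weak neighborhood of $w$ meets $\{0\}\times K$. This set is weakly closed, so it contains $w$. ∎

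Henrion's theorem follows with a constant family.

**COROLLARY 2.1** ([6, Theorem 2.1]). *Let $K$ be a nonempty weakly compact subset of a real Hilbert space $\mathscr H$. There are functions $f_u\colon\mathbb R\times\mathscr H\to\mathbb R$, $u>0$, with a common Lipschitz modulus, such that*

$$\lim_{u\downarrow0}\partial_af_u(0,0)=\{0\}\times K$$

*in the Kuratowski–Painlevé sense.*

*Proof.* Take $f_u=f$ for all $u$. Constant nets show that the lower limit contains $\{0\}\times K$. The upper limit is contained in $\{0\}\times K$ because that set is weakly closed. ∎

The assumption $K\ne\emptyset$ is tacit in [6], where $f_u$ is defined as a minimum over a set built from $K$. It cannot be omitted. Indeed, Clarke's subdifferential of a Lipschitzian function is the closed convex hull of the approximate one (see [6, Section 1]). For a family with a common modulus, the sets $\partial_af_u(0,0)$ are therefore nonempty subsets of one weakly compact ball, and their upper limit is nonempty.

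Exactness also strengthens the topological consequences. In [6, Lemma 2.3], an approximate subdifferential homeomorphic to $K$ is obtained in the strong topology when $K$ is strongly compact, and in the weak topology when $K$ moreover lies in a finite-dimensional subspace. Weak compactness suffices for both conclusions.

**COROLLARY 2.2.** *For $K$ and $f$ as in Theorem 2.1, the sets $K$ and $\partial_af(0,0)$ are isometric, and they are homeomorphic in the weak topologies. In particular, if $\mathscr H\ne\{0\}$, some Lipschitzian function on $\mathbb R\times\mathscr H$ has an approximate subdifferential at the origin that is homeomorphic to the Cantor set in both topologies.*

*Proof.* Use the map $k\mapsto(0,k)$. For the last assertion, which is [6, Corollary 2.2], let $K$ be a Cantor set on a line in $\mathscr H$. ∎

The functions constructed in [6] are concave, although this is not part of the statement there. We can keep that property too, and also lower the modulus to $R=\sup_{k\in K}\|k\|$. If $R=0$, then $f=0$. If $R>0$, replace the functions in the proof of Theorem 2.1 by

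$$\varphi(t)=\frac{\sqrt{1+t^2}-1}{2R},\qquad g_k(t,x)=\langle k,x\rangle+\varphi(t)\big(\|k\|^2-R^2\big),\qquad q(t,x)=-\frac{\|x\|^2}{4\varphi(t)}-R^2\varphi(t).$$

The minimum over $K$ is still attained, identity (2) still holds, and $\nabla g_k(t,x)\to(0,k)$ as $t\to0$, uniformly in $k\in K$ and $x$. These are the only properties of the smooth functions $g_k$ and $q$ used for the two inclusions. Now each $g_k$ is concave, and

$$\|\nabla g_k(t,x)\|^2\le\frac{(R^2-\|k\|^2)^2}{4R^2}+\|k\|^2=\left(\frac{R^2+\|k\|^2}{2R}\right)^2\le R^2 .$$

Thus $\min_{k\in K}g_k$ is concave, is Lipschitzian with modulus $R$, and has approximate subdifferential $\{0\}\times K$ at the origin.

Finally, the extra variable in Theorem 2.1 cannot be removed in general. By [6, Theorem 2.2], the approximate subdifferential of a continuous function $\mathbb R\to\mathbb R$ has at most two connected components, so it never equals $\{-1,0,1\}$.
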